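# Exact step size regions for systems of variational inclusions with a common inverse strongly monotone mapping in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $0\in Ax+M_Ax$, $0\in Ax+M_Bx$ in a real Hilbert space, where $A$ is $\alpha$-inverse strongly monotone, $M_A,M_B$ are maximal monotone, and a solution exists. Kheawborisut and Kangtunyakarn encode this system by a mapping $G$ built from a weight $b\in(0,1)$ and two forward–backward steps with sizes in $(0,2\alpha)$. We prove that the iterates of $G$ converge weakly to a solution for every such system exactly when the two positive step sizes lie in an explicit closed ellipse. We also find the exact region in which the fixed points of $G$ are always solutions. The limiting case $b=0$ shows that the classical forward–backward method with alternating steps $\lambda,\mu>0$ converges weakly for all solvable problems exactly when $\lambda^2+\mu^2\le2\alpha(\lambda+\mu)$ and $(\lambda,\mu)\ne(2\alpha,2\alpha)$. For the cyclic method with arbitrarily many inclusions, a continued fraction characterizes the step sequences that never carry an iterate farther from a solution than the starting point. Among periodic step sequences that give convergence for all solvable finite systems, the supremum of the step sizes is $(1+\sqrt2)\alpha$.

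**Keywords:** System of variational inclusions; Forward–backward method; Long steps; Inverse strongly monotone mapping

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T$. A mapping $A:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$. The resolvent of a maximal monotone mapping $M:H\to2^H$ is $J_{M,\lambda}=(I+\lambda M)^{-1}$.

The variational inclusion problem asks for a point $x$ with

$$0\in Ax+Mx. \tag{1}$$

If a solution exists and $0<\lambda<2\alpha$, the iterates of the forward–backward mapping $J_{M,\lambda}(I-\lambda A)$ converge weakly to one [1]. For constant steps this interval cannot be enlarged.

In 2021, Kheawborisut and Kangtunyakarn [2] introduced the generalized system of modified variational inclusion problems (GSMVIP)

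$$0\in Ax+M_Ax\quad\text{and}\quad0\in Ax+M_Bx, \tag{2}$$

with solution set $\Omega$. They associated with it the mapping

$$G=T_AS_B,\qquad S_B=bI+(1-b)T_B, \tag{3}$$

where $T_A=J_{M_A,\lambda_A}(I-\lambda_AA)$ and $T_B=J_{M_B,\lambda_B}(I-\lambda_BA)$. For $\Omega\neq\emptyset$, $b\in(0,1)$ and $\lambda_A,\lambda_B\in(0,2\alpha)$, they proved that $G$ is nonexpansive and $F(G)=\Omega$, and they used $G$ in a subgradient extragradient method.

Their argument would work equally well with two unrelated single-valued mappings in (2). This suggests a question: *which step sizes become possible because both inclusions contain the same mapping $A$?*

We allow $b\in[0,1)$ and arbitrary $\lambda_A,\lambda_B>0$, and write $s=\lambda_A/\alpha$, $t=\lambda_B/\alpha$. We call $(H,A,M_A,M_B)$ *admissible data* if $A$ is $\alpha$-inverse strongly monotone, $M_A,M_B$ are maximal monotone, and $\Omega\ne\emptyset$.

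The closest earlier results treat the two factors of $G$ separately. By the work of Giselsson and Moursi [3] and of Bartz, Dao and Phan [4], both factors are nonexpansive on the rectangle $s\le2$, $t\le2(1+b)$. Outside it, their calculus gives convergence only after the composition is under-relaxed. Cegielski's theorem on compositions [5, Theorem 3.6] gives $F(G)=\Omega$ when $s<4$ and $(1-b)s+t<4$.

Undamped steps beyond $2\alpha$ are known in two other settings. Altschuler and Parrilo [6], Grimmer [7], and Bok and Altschuler [8] use them for convex minimization, with proofs that rely on function values. Combettes and Madariaga [9] allow random relaxations beyond the classical bound under a condition on expectations. To our knowledge, deterministic undamped long steps have not been treated for a general inverse strongly monotone mapping.

Motivated by [2] and these works, we answer the question in terms of

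$$E=s(2-s)+(1-b)\,t\Big(2-\frac{t}{1+b}\Big),\qquad \Pi=4\big(s+(1-b)t\big)-(1-b)(s+t)^2. \tag{4}$$

The iterates of $G$ converge weakly to a solution for all admissible data if and only if $E\ge0$ and $(b,s,t)\ne(0,2,2)$ (Theorem 3.1). The curve $E=0$ is an ellipse through the four corners of the rectangle above, and $G$ need not be nonexpansive inside it. The identity $F(G)=\Omega$ holds for all admissible data if and only if $\Pi\ge0$, with the single point $s=t=(2-b)/(1-b)$ excluded (Lemma 2.6 and Example 2.7). Theorems 3.2 and 3.3 treat arbitrarily many inclusions.

The idea of measuring progress over several steps comes from [6, 7]. Combining monotonicity inequalities into sums of squares is the method of performance estimation [10].

## 2 Preliminaries

We begin with three known facts.

**Lemma 2.1** (Opial; see [1]) *Let $\emptyset\ne Z\subset H$. If $\|x_n-z\|$ converges for each $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

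**Lemma 2.2** ([11]) *Let $r_n\ge0$ and $r_{n+1}\le(1-\alpha_n)r_n+\alpha_nd_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Suppose that $\limsup_kd_{n_k}\le0$ for every subsequence with $\liminf_k(r_{n_k+1}-r_{n_k})\ge0$. Then $r_n\to0$.*

**Lemma 2.3** *Let $A$ be inverse strongly monotone and $M$ maximal monotone. Let $z_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n)$ with $\inf\lambda_n>0$. If $x_n\rightharpoonup x$ and $x_n-z_n\to0$, then $x$ solves (1).*

*Proof* The vectors $(x_n-z_n)/\lambda_n-Ax_n+Az_n\in(A+M)z_n$ tend to zero, $z_n\rightharpoonup x$, and $A+M$ is maximal monotone. □

**Normalization.** Replacing $(A,M,\lambda)$ by $(\alpha A,\alpha M,\lambda/\alpha)$ leaves each forward–backward mapping unchanged. So does subtracting a constant vector from $A$ and adding it to every $M$. After moving an arbitrary solution $x^*$ to the origin, we may therefore assume that

$$\alpha=1,\qquad A0=0,\qquad 0\in M0\ \text{ for each } M \text{ in the system}.$$

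We do so in Lemma 2.4, in Example 2.7, and in the remaining proofs of Sections 2 and 3. All the mappings that we iterate are Lipschitz continuous.

**Lemma 2.4** *Let $\tau>0$, $c\in(0,1]$ and $S=(1-c)I+cJ_{M,\tau}(I-\tau A)$. Put*

$$\nu=\frac{2-c}{c},\qquad\theta=\frac{\tau}{\nu},\qquad K=\nu\theta(2c-\theta).$$

*For $x\in H$, let $p=Ax$ and $D=x-Sx$. Then $\sigma=\langle p,x-p\rangle$ and $\sigma'=\langle D/c-\tau p,\,x-D/c\rangle$ are nonnegative, and*

$$\langle D,x\rangle=\tfrac1c\|D\|^2+c\tau\|p\|^2-\tau\langle p,D\rangle+c\tau\sigma+c\sigma', \tag{5}$$

$$\|x\|^2-\|Sx\|^2=K\|p\|^2+\nu\|D-\theta p\|^2+2c\tau\sigma+2c\sigma'. \tag{6}$$

*Proof* Inverse strong monotonicity gives $\sigma\ge0$. Since $D/c-\tau p\in\tau M(x-D/c)$, monotonicity gives $\sigma'\ge0$. Expanding $c\sigma'$ yields (5). Substituting (5) into $\|x\|^2-\|Sx\|^2=2\langle D,x\rangle-\|D\|^2$ yields (6). □

The constants $K$ of $T_A$ and $S_B$ are the two summands of $E$ in (4). We denote them by $K_A$ and $K_B$.

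The next inequality will be applied with $p=Ax$, $q=A(Sx)$ and $D=x-Sx$. It expresses the gain of one step through the value of $A$ at the *next* point, where that gain can pay for a long step.

**Lemma 2.5** *Let $\tau>0$, $V\ge0$ and $W=V+\tau(2-\tau)\ge0$. Put $V'=W/(1+V)$ and $h=W/(V+\tau)$. If $p,q,D\in H$ and $e=p-q$ satisfy $\langle e,D-e\rangle\ge0$, then*

$$W\|p\|^2+\|D-\tau p\|^2\ge V'\|q\|^2+\|D-\tau p-he\|^2+VV'\Big\|p+\frac{1-\tau}{V+\tau}\,e\Big\|^2. \tag{7}$$

*Proof* The left side minus the first two terms on the right equals

$$2h\langle e,D-e\rangle+(W-V')\|p\|^2+2(V'-h\tau)\langle p,e\rangle+(2h-h^2-V')\|e\|^2.$$

The first term is nonnegative. With $k=(1-\tau)/(V+\tau)$, the definitions give

$$W-V'=VV',\qquad V'-h\tau=VV'k,\qquad 2h-h^2-V'=VV'k^2.$$

Hence the other three terms add up to $VV'\|p+ke\|^2$. □

We now relate the fixed points of $G$ to the solutions of (2).

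**Lemma 2.6** *Suppose that $\Pi>0$, or that $\Pi=0$ and $s\ne t$. For admissible data, let $\{x_n\}$ be bounded with $x_n-Gx_n\to0$. Then $x_n-T_Ax_n\to0$ and $x_n-T_Bx_n\to0$. Consequently, all weak cluster points of $\{x_n\}$ lie in $\Omega$, and $F(G)=\Omega$.*

*Proof* Put $c=1-b$, $L=s+ct$ and $\kappa=(s+t)/(2L)$. Omitting the index $n$, let

$$w=S_Bx,\quad p=Ax,\quad q=Aw,\quad D=x-w,\quad e=p-q,\quad f=D-e.$$

All these sequences are bounded, $\langle e,f\rangle\ge0$, and $w-T_Aw=-D+o(1)$. Add (5) for $S_B$ at $x$ to (5) for $T_A$ at $w$. This gives

$$Q+ct\sigma_B+c\sigma_B'+s\sigma_A+\sigma_A'\to0,$$

where $Q=ct\|p\|^2-t\langle p,D\rangle+\frac1c\|D\|^2+s\|q\|^2+s\langle q,D\rangle$. Substituting $q=p-D+f$ and completing the square, we obtain

$$Q=L\Big\|p-\kappa D+\frac sLf\Big\|^2+\frac{\Pi}{4cL}\|D\|^2+\frac{st}{L}\big(\|f\|^2+b\langle e,f\rangle\big).$$

Every term is nonnegative. Thus $f$, $p-\kappa D$, $\Pi\|D\|^2$, $\sigma_B$ and $\sigma_B'$ tend to zero. If $\Pi>0$, then $D\to0$.

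If $\Pi=0$, then $c\kappa=2/(s+t)$, and $s+t\ge4$ because $L\ge c(s+t)$. From $\sigma_B\to0$ we get $\langle D,x\rangle-\kappa\|D\|^2\to0$. Therefore

$$\sigma_B'=\Big(\frac1c-t\kappa\Big)\Big(\kappa-\frac1c\Big)\|D\|^2+o(1)=\frac{(s-t)(2-s-t)}{c^2(s+t)^2}\|D\|^2+o(1).$$

Since $s\ne t$, again $D\to0$.

It follows that $x-T_Bx=D/c\to0$ and $x-T_Ax=(x-Gx)+(T_Aw-T_Ax)\to0$. Lemma 2.3 locates the cluster points. Constant sequences give $F(G)\subset\Omega$, and the reverse inclusion is immediate. □

The following example shows that the hypothesis is also necessary.

*Example 2.7* For all parameters not covered by Lemma 2.6, there are linear admissible data with $F(G)\ne\Omega$.

*Solution.* Keep $c,L,\kappa$ as above. If $\Pi=0$ and $s=t$, then $s=t=(1+c)/c$. For $H=\mathbb R$, $A=I$ and $M_A=M_B=0$, we get $G=(1-s)(1-ct)I=I$, whereas $\Omega=\{0\}$.

Let $\Pi<0$. Take $H=\mathbb R^2=\mathbb C$ and $A(\xi,\eta)=(\xi,0)$. For $\varepsilon>0$, define $h$ by $ch=-(1+s(\kappa-1))\kappa\varepsilon^2$, and set

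$$x=(\kappa\varepsilon,1),\qquad z=\big((\kappa-1/c)\varepsilon,\,1-h\big),\qquad w=bx+cz.$$

The vectors $m_A=w-sAw-x$ and $m_B=x-tAx-z$ satisfy

$$\langle m_A,x\rangle=0,\qquad c\langle m_B,z\rangle=-\frac{\Pi}{4cL}\varepsilon^2-ch^2,$$

and the last quantity is positive for small $\varepsilon$. Hence the complex numbers $m_A/(sx)$ and $m_B/(tz)$ have nonnegative real parts. Multiplication by them defines maximal monotone mappings $M_A$ and $M_B$, with $0\in\Omega$. By construction $T_Bx=z\ne x$ and $T_Aw=x$. Thus $x\in F(G)\setminus\Omega$.

*Remark 2.8* Example 2.13 of [2] is meant to show such a failure for $s=2$, $t=4$, $b=1/4$. The mapping $x/10+9/5$ computed there does, however, have the solution as its only fixed point. Since $\Pi=-7$ for these parameters, Example 2.7 supplies a counterexample.

The last lemma produces counterexamples with many inclusions.

**Lemma 2.9** *Let $a\ge0$, $\tau_0,\dots,\tau_{m-1}>0$ and $\xi_0,\dots,\xi_m\in\mathbb R$. Put $\pi_k=\xi_k-P_{[-a,a]}\xi_k$, and suppose that*

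$$R=\sum_{k=0}^{m-1}\Big[\tau_k(2-\tau_k)\pi_k^2+(\xi_{k+1}-\xi_k+\tau_k\pi_k)^2\Big]<0.$$

*Then there are a closed convex cone $\Lambda\subset\mathbb R^2$, lines $\ell_k$ through $0$, and a point $x_0$ such that the iteration*

$$x_{k+1}=P_{\ell_k}(x_k-\tau_kAx_k),\qquad A=I-P_\Lambda,$$

*gives $\|x_m\|>\|x_0\|$. If $\xi_m=\xi_0$, cyclic repetition of these $m$ steps gives an unbounded sequence.*

Here $A$ is $1$-inverse strongly monotone, and it is the gradient of $\frac12\operatorname{dist}(\cdot,\Lambda)^2$. Each $P_{\ell_k}$ is the resolvent of a normal cone, and $0$ solves all the corresponding inclusions.

*Proof* For small $\varepsilon>0$, take

$$\Lambda=\{re^{i\phi}:r\ge0,\ |\phi|\le\varepsilon a\},\qquad \ell_k=\mathbb Re^{i\varepsilon\xi_{k+1}},\qquad x_0=e^{i\varepsilon\xi_0}.$$

Then

$$(I-\tau_kA)e^{i\varepsilon\xi_k}=e^{i\varepsilon(\xi_k-\pi_k)}\big(\cos\varepsilon\pi_k+i(1-\tau_k)\sin\varepsilon\pi_k\big).$$

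This point has squared modulus $1-\tau_k(2-\tau_k)\sin^2\varepsilon\pi_k$ and argument $\varepsilon(\xi_k-\tau_k\pi_k)+O(\varepsilon^3)$. Projection onto $\ell_k$ multiplies the modulus by the cosine of the angle with that line. By positive homogeneity, $x_k=r_ke^{i\varepsilon\xi_k}$ with $r_k>0$, and $r_m^2=1-R\varepsilon^2+O(\varepsilon^4)>1$. If $\xi_m=\xi_0$, then $x_{jm}=r_m^jx_0$ for all $j$. □

## 3 Main result

We first determine the convergence region of $G$, including its boundary.

**Theorem 3.1** *Let $b\in[0,1)$ and $\lambda_A,\lambda_B>0$, and let $E$ be given by (4). The following statements are equivalent:*

*(i) $E\ge0$ and $(b,s,t)\ne(0,2,2)$.*

*(ii) For all admissible data and all $x_0\in H$, the sequence $x_{n+1}=Gx_n$ converges weakly to a point of $\Omega$.*

*Under (i), also $x_n-T_Bx_n\to0$. If $E>0$, then $\sum\|x_{n+1}-x_n\|^2<\infty$. If $E<0$, there are linear admissible data in $\mathbb R^2$ for which every nonzero orbit is unbounded, with $M_A=M_B=0$ when $b=0$.*

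*Proof* Assume (i). The identity

$$\Pi=2E+(1+b)\Big(s-\frac{1-b}{1+b}\,t\Big)^2$$

shows that $\Pi\ge0$, and that $\Pi=0$ together with $s=t$ would force $(b,s,t)=(0,2,2)$. Hence Lemma 2.6 applies.

If $K_B\ge0$, put $(S_1,S_2)=(S_B,T_A)$ and $u_n=x_n$. Otherwise put $(S_1,S_2)=(T_A,S_B)$ and $u_n=S_Bx_n$. Let $c_i,\nu_i,\theta_i,K_i$ be the constants of $S_i$ in Lemma 2.4. Then $K_1\ge0$ and $K_1+K_2=E$. Set $v_n=S_1u_n$, so that $u_{n+1}=S_2v_n$, and write

$$p_n=Au_n,\quad q_n=Av_n,\quad e_n=p_n-q_n,\quad D_n=u_n-v_n,\quad D_n'=v_n-u_{n+1}.$$

If $K_1=0$, let $\omega=0$. If $K_1>0$, then $\theta_1<2c_1\le2$, and we let

$$\omega=\frac{K_1}{\theta_1(2-\theta_1)}=\nu_1\frac{2c_1-\theta_1}{2-\theta_1}\in(0,\nu_1].$$

Apply (6) to both steps. When $\omega>0$, also use $\omega$ times (7) with $V=0$ and $\tau=\theta_1$. We obtain

$$\begin{aligned}\|u_n\|^2-\|u_{n+1}\|^2\ge{}&E\|q_n\|^2+\nu_2\|D_n'-\theta_2q_n\|^2\\&+(\nu_1-\omega)\|D_n-\theta_1p_n\|^2+\omega\|D_n-\theta_1q_n-2e_n\|^2.\end{aligned} \tag{8}$$

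The origin was an arbitrary solution, so $\|u_n-x^*\|$ is nonincreasing for every $x^*\in\Omega$. All the sequences above are bounded, and each term on the right of (8) is summable.

Write $\Delta a_n=a_n-a_{n+1}$, and write $a_n\approx a_n'$ if $\sum\|a_n-a_n'\|^2<\infty$. The symbol $\rho_n$ stands for a sequence with $\rho_n\approx0$, which may change from line to line. By (8), $D_n'\approx\theta_2q_n$. To prove that $\Delta x_n\to0$, we distinguish three cases.

*Case 1: $E>0$.* Then $q_n\approx0$ and $D_n'\approx0$. Since $\|p_{n+1}-q_n\|\le\|D_n'\|$, also $p_n\approx0$. One of $\nu_1-\omega$ and $\omega$ is positive, so $D_n\approx0$. Hence $\Delta x_n\approx0$.

*Case 2: $E=0$ and $c_1=1$.* Here $K_1>0$, because $(b,s,t)\ne(0,2,2)$. Thus $\omega=1$, and (8) gives

$$m_n:=\frac{D_n-\theta_1p_n}{2-\theta_1}\approx e_n.$$

A fixed positive multiple of $m_n$ belongs to $Mv_n$, where $M$ is the monotone mapping of $S_1$. Hence $\langle\Delta m_n,\Delta v_n\rangle\ge0$. We also have $\langle\Delta q_n,\Delta v_n\rangle\ge\|\Delta q_n\|^2$. With $y_n=\frac{\theta_1+\theta_2}2q_n+m_n$, it follows that

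$$\langle\Delta y_n,\Delta v_n\rangle\ge\frac{\theta_1+\theta_2}2\|\Delta q_n\|^2.$$

Moreover, $\Delta v_n=D_n'+D_{n+1}\approx2y_{n+1}+\theta_2\Delta q_n$. Therefore

$$\|\Delta y_n\|^2-\theta_2\langle\Delta y_n,\Delta q_n\rangle+\frac{\theta_1+\theta_2}2\|\Delta q_n\|^2\le\|y_n\|^2-\|y_{n+1}\|^2+\langle\Delta y_n,\rho_n\rangle.$$

The form on the left is positive definite. Indeed, $K_2<0$, $\nu_2\ge1$ and $c_2\le1$ give

$$\theta_2(\theta_2-2)\le\nu_2\theta_2(\theta_2-2c_2)=K_1<2\theta_1,$$

that is, $\theta_2^2<2(\theta_1+\theta_2)$. Summation and the Cauchy–Schwarz inequality give $\Delta y_n\approx0$ and $\Delta q_n\approx0$. Hence $\Delta\Delta v_n\to0$.

*Case 3: $E=0$ and $c_1<1$.* Now $S_1=S_B$ and $b>0$. Write $c,\nu,\theta$ for $c_1,\nu_1,\theta_1$. We have $\theta\le2c<2$, $\omega<\nu$ and $s(s-2)=K_B\ge0$. By (8),

$$D_n\approx\theta p_n,\qquad D_n'\approx sq_n,\qquad\Delta v_n\approx sq_n+\theta q_{n+1}+\theta e_{n+1}. \tag{9}$$

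If $s>2$, then $\omega>0$, and (8) also gives $e_n\approx0$. We claim that $e_n\approx0$ and $\Delta q_n\approx0$ for all $s\ge2$.

Suppose first that $s<2+\theta$. From $\|\Delta q_n\|^2\le\langle\Delta q_n,\Delta v_n\rangle$ and (9),

$$(2+\theta-s)\|\Delta q_n\|^2\le(s+\theta)\big(\|q_n\|^2-\|q_{n+1}\|^2\big)+\langle\Delta q_n,2\theta e_{n+1}+\rho_n\rangle.$$

Let $X_k=(\sum_{n\le k}\|\Delta q_n\|^2)^{1/2}$ and $Y_k=(\sum_{n\le k}\|e_n\|^2)^{1/2}$. Summing gives $X_k=O(1+Y_k)$, which proves the claim if $s>2$. If $s=2$, inverse strong monotonicity on the pairs $(u_n,v_n)$ and $(v_n,u_{n+1})$ gives

$$(2-\theta)\|e_n\|^2\le\theta\big(\|p_n\|^2-\|q_n\|^2\big)+\langle e_n,\rho_n\rangle,$$

$$0\le\|q_n\|^2-\|p_{n+1}\|^2+\langle\Delta q_n-e_{n+1},\rho_n\rangle.$$

Add $\theta$ times the second inequality to the first, and sum. Then $Y_k^2=O(1+X_k+Y_k)=O(1+Y_k)$, so $Y_k$ and $X_k$ are bounded.

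Suppose next that $s\ge2+\theta$, so that $e_n\approx0$. From $\nu\theta(2c-\theta)=s(s-2)\ge s\theta$ we get $s\le2(1+b)-t$. Thus $s+t<4$, and so $t<2<s$. Put

$$z_n=T_Bu_n=u_n-\frac{D_n}c,\qquad y_n=\frac{ctp_n-D_n}{b\theta}.$$

Since $ct=(1+b)\theta$, (9) gives $y_n\approx p_n\approx q_n$ and $\Delta z_n\approx(s+\theta)y_n-(\theta/c)\Delta y_n$. A fixed negative multiple of $y_n$ belongs to $M_Bz_n$, so $\langle\Delta y_n,\Delta z_n\rangle\le0$. Using $2\theta/c-\theta=t$, we find

$$(s-t)\|\Delta y_n\|^2\le(s+\theta)\big(\|y_{n+1}\|^2-\|y_n\|^2\big)+\langle\Delta y_n,\rho_n\rangle.$$

Summing gives $\Delta y_n\approx0$, and the claim follows. By (9), $\Delta\Delta v_n\to0$.

In Cases 2 and 3, we now have $v_n-v_{n+k}=k\Delta v_n+o(1)$ for each fixed $k$. Hence $\limsup\|\Delta v_n\|\le\frac2k\sup\|v_n\|$ for all $k$, so $\Delta v_n\to0$. As $x_{n+1}$ is $v_n$ or $T_Av_n$, we get $\Delta x_n\to0$.

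In every case, Lemma 2.6 shows that $x_n-T_Bx_n\to0$ and that all weak cluster points of $\{x_n\}$ lie in $\Omega$. In particular, $x_n-u_n\to0$. Lemma 2.1 gives (ii).

Conversely, assume that (i) fails. The point $(b,s,t)=(0,2,2)$ is covered by Example 2.7, so let $E<0$. On $\mathbb C$, take

$$Ax=ax\ \text{ with }\ a=\frac{i\varepsilon}{1+i\varepsilon},\qquad M_A=0,\qquad M_Bx=-\frac{ib\varepsilon}{1+b}\,x.$$

Since $\operatorname{Re}a=|a|^2$, the data are admissible, and $\sigma=\sigma'=0$ in (6) for both steps. Regard $T_A$ and $S_B$ as complex numbers. Then

$$1-S_B=(1-b)\Big(1-\frac{1-ta}{1-itb\varepsilon/(1+b)}\Big)=\frac{1-b}{1+b}\,ta+O(\varepsilon^2).$$

By (6), $|S_B|^2=1-K_B\varepsilon^2+O(\varepsilon^4)$ and $|T_A|^2=1-K_A\varepsilon^2+O(\varepsilon^4)$. Hence $|G|^2=1-E\varepsilon^2+O(\varepsilon^4)>1$ for small $\varepsilon>0$. □

We turn to more inclusions. A *system* consists of an $\alpha$-inverse strongly monotone mapping $A$ and any finite number of maximal monotone mappings $M_0,\dots,M_{m-1}$ such that the inclusions $0\in Ax+M_kx$ have a common solution. With the indices of $M$ read modulo $m$, consider

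$$x_{n+1}=J_{M_n,\lambda_n}(x_n-\lambda_nAx_n),\qquad\lambda_n=\alpha\tau_n>0. \tag{10}$$

Define a continued fraction by

$$V_0=0,\qquad V_{n+1}=1-\frac{(1-\tau_n)^2}{1+V_n}, \tag{11}$$

stopping at the first negative term if there is one.

**Theorem 3.2** *Fix a sequence $\{\tau_n\}$ of positive numbers.*

*(i) The inequality $\|x_n-x^*\|\le\|x_0-x^*\|$ holds for all systems, starting points, solutions $x^*$ and indices $n$ if and only if $V_n\ge0$ for all $n$.*

*(ii) If $\inf\tau_n>0$ and $\inf_{n\ge1}V_n>0$, then, for every system, (10) converges weakly to a solution and $\sum\|x_{n+1}-x_n\|^2<\infty$. These hypotheses hold if $\{\tau_n\}$ has period $N$ and $V_1,\dots,V_N>0$.*

*Proof* Suppose that all $V_n\ge0$. Put $p_n=Ax_n$ and $\Phi_n=\|x_n\|^2+V_n\|p_n\|^2$. The number $V'$ of Lemma 2.5 for $(V_n,\tau_n)$ is $V_{n+1}$. Thus (6) and (7) give

$$\begin{aligned}\Phi_n-\Phi_{n+1}\ge{}&\|\Delta x_n-\tau_np_n-h_n\Delta p_n\|^2\\&+\frac{V_nV_{n+1}}{(V_n+\tau_n)^2}\big\|(1+V_n)p_n-(1-\tau_n)p_{n+1}\big\|^2,\end{aligned} \tag{12}$$

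where $0\le h_n\le2$. In particular, $\|x_n\|^2\le\Phi_0=\|x_0\|^2$.

Conversely, let $V_n$ be the first negative term. Define

$$\pi_{n-1}=1,\qquad\pi_k=\frac{1-\tau_k}{1+V_k}\,\pi_{k+1}\quad(0\le k\le n-2). \tag{13}$$

For $k\le n-2$, (11) gives

$$\tau_k(2-\tau_k)\pi_k^2+\big(\pi_{k+1}-(1-\tau_k)\pi_k\big)^2=V_{k+1}\pi_{k+1}^2-V_k\pi_k^2.$$

Use Lemma 2.9 with $m=n$, $a=0$ and

$$\xi_k=a+\pi_k\quad(k<n),\qquad\xi_n=a+1-\tau_{n-1}. \tag{14}$$

The sum telescopes to $R=V_{n-1}+\tau_{n-1}(2-\tau_{n-1})=(1+V_{n-1})V_n<0$. This proves (i).

Under the hypotheses of (ii), we have $V_n\le1$ and $\tau_n\le1+\sqrt2$. Also,

$$r^2:=\sup_n\frac{(1-\tau_n)^2}{(1+V_n)^2}=\sup_n\frac{1-V_{n+1}}{1+V_n}<1.$$

By (12), $\|p_n\|\le r\|p_{n+1}\|+\varepsilon_n$ with $\sum\varepsilon_n^2<\infty$. Since $\{p_n\}$ is bounded, Minkowski's inequality for finite sums gives $p_n\approx0$. Then (12) gives $\Delta x_n\approx0$.

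Since $\Phi_n$ converges and $p_n\to0$, the distance from $x_n$ to each solution converges. Because $\Delta x_n\to0$, every weak cluster point is a weak cluster point along each residue class modulo $m$. Lemmas 2.3 and 2.1 now give weak convergence to a solution.

Finally, the right side of (11) is nondecreasing in $V_n$. In the periodic case, $V_N>V_0$ therefore implies $V_{n+N}\ge V_n$ for all $n$. □

For a single long step following steps of size at most $\alpha$, the continued fraction also gives the exact convergence threshold.

**Theorem 3.3** *Let $\{\tau_n\}$ be positive and have period $N$.*

*(i) Suppose that $\tau_0,\dots,\tau_{N-2}\le1$, and put $\tau^*=1+\sqrt{1+V_{N-1}}$. If $\tau_{N-1}<\tau^*$, then (10) converges weakly to a solution for every system. If $\tau_{N-1}>\tau^*$, then some system of $2N$ inclusions has an unbounded orbit.*

*(ii) If some $\tau_j>1+\sqrt2$, then some system has an unbounded orbit, whatever the other steps are. The constant $1+\sqrt2$ cannot be lowered.*

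*The divergent examples are gradient projection methods in $\mathbb R^2$.*

*Proof* (i) We have $V_1,\dots,V_{N-1}>0$, and $V_N$ has the sign of $\tau^*-\tau_{N-1}$. If $V_N>0$, Theorem 3.2 applies.

If $V_N<0$, take $n=N$ in (13). Then $0\le\pi_k\le1$ and $\tau_{N-1}>2$. Define $\xi_0,\dots,\xi_N$ by (14), now with

$$a=\tfrac12(\tau_{N-1}-1-\pi_0)>0.$$

We still have $\pi_k=\xi_k-P_{[-a,a]}\xi_k$ for $k<N$, and moreover $\xi_N=-\xi_0$. Set $\xi_{N+k}=-\xi_k$ for $1\le k\le N$. Then $\xi_{2N}=\xi_0$ and $R=2(1+V_{N-1})V_N<0$, so Lemma 2.9 applies.

(ii) By periodicity we may take $j\ge1$. Put $a=\tau_j$, and let $m$ be a large multiple of $N$. Set

$$\xi_0=\dots=\xi_{j-1}=a,\qquad\xi_j=a+1,$$

and let $\xi_{j+1},\dots,\xi_m$ be the arithmetic progression from $1$ to $a$. Then $\pi_j=1$ and all other $\pi_k$ vanish. Hence

$$R=1+a(2-a)+\frac{(a-1)^2}{m-j-1},$$

which is negative for large $m$. Lemma 2.9 gives the unbounded orbit. Part (i) with $N=2$ and $\tau_0=1$ has $\tau^*=1+\sqrt2$, so the constant is optimal. □

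## 4 Application

Theorem 3.1 has consequences even for the single inclusion (1). The classical square $(0,2\alpha)^2$ of alternating steps can be replaced by its circumscribed disc.

**Corollary 4.1** *(i) Let the steps of the forward–backward method alternate between $\lambda>0$ and $\mu>0$. The method converges weakly to a solution of every solvable problem (1), from every starting point, if and only if*

$$\lambda^2+\mu^2\le2\alpha(\lambda+\mu),\qquad(\lambda,\mu)\ne(2\alpha,2\alpha).$$

*(ii) Let $\beta_n$ alternate between $\beta>0$ and $\beta'>0$. The iteration $x_{n+1}=x_n+\beta_n(Tx_n-x_n)$ converges weakly to a fixed point for every nonexpansive $T:H\to H$ with $F(T)\ne\emptyset$, from every starting point, if and only if*

$$\beta(1-\beta)+\beta'(1-\beta')\ge0,\qquad(\beta,\beta')\ne(1,1).$$

*In both statements, $H$ ranges over all real Hilbert spaces.*

*Proof* For (i), take $b=0$ and $M_A=M_B$ in Theorem 3.1. The even and odd iterates have the same weak limit because $x_n-T_Bx_n\to0$. The counterexamples for $b=0$ have $M_A=M_B=0$. For (ii), take $M=0$, and recall that $T$ is nonexpansive exactly when $(I-T)/2$ is $1$-inverse strongly monotone. □

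We next extend the strong convergence theorem of [2] to the whole region of Theorem 3.1. Put $\widehat G=G$ if $t\le2(1+b)$, and $\widehat G=S_BT_A$ otherwise.

**Theorem 4.2** *Take admissible data and parameters satisfying Theorem 3.1(i). Let $C\subset H$ be closed and convex, and let $A_1,\dots,A_N:H\to H$ be $\eta$-inverse strongly monotone. Write $VI(C,A_i)=\{x\in C:\langle A_ix,y-x\rangle\ge0\ \forall y\in C\}$, and assume that*

$$\Gamma=\Omega\cap\bigcap_{i=1}^NVI(C,A_i)\ne\emptyset.$$

*Put $B=\sum a_iA_i$, where $a_i>0$ and $\sum a_i=1$. Given $u,x_0\in H$ and $\lambda\in(0,\eta)$, define*

$$\begin{cases}y_n=P_C(x_n-\lambda Bx_n),\\ Q_n=\{z\in H:\langle x_n-\lambda Bx_n-y_n,\,y_n-z\rangle\ge0\},\\ x_{n+1}=\alpha_nu+\beta_nP_{Q_n}(x_n-\lambda By_n)+\gamma_n\widehat Gx_n.\end{cases}$$

*Suppose that $\alpha_n,\beta_n,\gamma_n$ are positive with sum $1$, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\inf\beta_n>0$ and $\inf\gamma_n>0$. Then $x_n\to P_\Gamma u$ strongly.*

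*Proof* The mapping $\widehat G$ is $S_2S_1$, so (8) gives $\|\widehat Gx-x^*\|\le\|x-x^*\|$ for all $x\in H$ and $x^*\in\Omega$.

Moreover, if $\{w_n\}$ is bounded and $w_n-\widehat Gw_n\to0$, then its weak cluster points lie in $\Omega$. For $\widehat G=G$ this is Lemma 2.6. Otherwise $w_n'=T_Aw_n$ satisfies $w_n'-Gw_n'\to0$. Lemma 2.6 then applies to $\{w_n'\}$ and gives $w_n'-S_Bw_n'\to0$, whence $w_n-w_n'\to0$.

The set $\Gamma$ is closed and convex. Let $x^*=P_\Gamma u$, $r_n=\|x_n-x^*\|^2$ and $z_n=P_{Q_n}(x_n-\lambda By_n)$. We use the identity $VI(C,B)=\bigcap_iVI(C,A_i)$ from [2, Remark 2.5], and the estimate from [12] and [2, Lemma 2.15]:

$$\|z_n-x^*\|^2\le r_n-(1-\lambda/\eta)\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big).$$

Put $Z_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-\widehat Gx_n\|^2$. Expanding the convex combination gives, for some $\delta>0$,

$$r_{n+1}\le\alpha_n\|u-x^*\|^2+(1-\alpha_n)r_n-\delta Z_n,$$

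$$r_{n+1}\le(1-\alpha_n)r_n+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle.$$

The first inequality shows that $\{x_n\}$ is bounded. It also gives $Z_{n_k}\to0$ whenever $\liminf_k(r_{n_k+1}-r_{n_k})\ge0$. Along such a subsequence, $x_{n_k+1}-x_{n_k}\to0$. Its weak cluster points lie in $\Omega$ by the observation above, and in $VI(C,B)$ by Lemma 2.3. Hence $\limsup_k\langle u-x^*,x_{n_k+1}-x^*\rangle\le0$, and Lemma 2.2 gives $r_n\to0$. □

## 5 Examples and numerical values

*Example 5.1* Let $H=\mathbb R$, $A=P_{[0,1]}$, $M_A=M_B=0$, $b=0$, $s=1$ and $t=2.4$. Then Theorem 3.1 applies, although neither $T_AT_B$ nor $T_BT_A$ is nonexpansive.

*Solution.* Here $\alpha=1$ and $E=0.04>0$. On $[0,1]$ we have $T_AT_Bx=-1.4x$. On $[1,2]$ we have $T_BT_Ax=-1.4(x-1)$.

*Example 5.2* The inequality $E\ge0$ can be written as

$$(s-1)^2+\frac{1-b}{1+b}(t-1-b)^2\le2-b^2.$$

Table 1 lists the largest value of each step on this ellipse. The largest $t$ tends to infinity as $b\to1$.

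**Table 1** Step size bounds in units of $\alpha$ (the two maxima are attained at different points)

| $b$ | Bounds on $s,t$ in [2] | Bounds on $s,t$ for nonexpansive factors | Largest $s$ | Largest $t$ |
|---|---|---|---|---|
| 0.25 | 2, 2 | 2, 2.5 | 2.392 | 3.047 |
| 0.5 | 2, 2 | 2, 3 | 2.323 | 3.791 |
| 0.75 | 2, 2 | 2, 3.5 | 2.199 | 4.922 |
| 0.9 | 2, 2 | 2, 3.8 | 2.091 | 6.655 |

*Example 5.3* In Theorem 3.3(i), let $\tau_0=\dots=\tau_{N-2}=1/2$. For $N=2,3,4$ we find $V_{N-1}=3/4,\ 6/7,\ 45/52$. The thresholds $\tau^*$ are approximately $2.3229$, $2.3628$ and $2.3658$. They increase to $(3+\sqrt3)/2$ as $N\to\infty$.

## 6 Conclusion

Because the inclusions of the GSMVIP share one inverse strongly monotone mapping, a short forward–backward step can pay for a long step that follows it. This gives the exact convergence region of $G$, and a related identity gives the exact region in which $F(G)=\Omega$. For arbitrarily many inclusions, the same mechanism leads to the continued fraction (11) and the optimal bound $(1+\sqrt2)\alpha$ for periodic steps.

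These results concern convergence, and we make no claim of acceleration. For general schedules of period at least three, Theorem 3.2(ii) is a sufficient condition. We have not determined the full convergence region for such schedules.
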